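# On the number of cosine waves needed to simulate space-time random fields with Gneiting-type covariance functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Allard, Emery, Lacaux and Lantuéjoul simulate Gaussian random fields with a Gneiting-type covariance by adding $p$ independent cosine waves, using either a spectral or a substitution treatment of time. We study how large $p$ must be for the output to be close to Gaussian in total variation, on a rectangular grid of fixed mesh with $S$ sites in $\mathbb R^k$ and $T$ instants. Suppose that $S\ge100\cdot2^k$ and that the spectral measure of the temporal variogram is not singular. Then the error is at least of order $\min(1,S^{3/2}T/p)$ for every sum of i.i.d. plane waves with exact covariance, bounded temporal modulation and amplitude moments no larger than the Box–Muller ones. The substitution algorithm attains this bound if, in addition, $\ln T\le\sqrt S$ and the spectral density of the variogram is comparable to a power law. This covers power and logarithmic variograms. In that case substitution saves a factor of order $\sqrt T$ in the number of waves over the spectral algorithm. An example within the original Gneiting class shows that the saving can almost vanish without the power-law condition.

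*Keywords:* substitution random field; continuous spectral simulation; total variation distance; lower bound.

## 1 Introduction

Continuous spectral methods (Shinozuka, 1971; Matheron, 1973) produce a random field as a normalized sum of $p$ independent cosine waves. The covariance is exact for every $p$, but the distribution is Gaussian only in the limit. Evaluating the sum at $N$ nodes takes about $pN$ operations, so the cost on large grids depends on how $p$ must grow with $N$.

Allard et al. (2020) gave two such algorithms for the covariances of Gneiting (2002) and Zastavnyi and Porcu (2011). In the spectral algorithm, the phase of a wave is linear in time. In the substitution algorithm, it is an intrinsic Gaussian random field. Their experiments, with $p=5000$, show somewhat smaller variogram fluctuations under substitution. This raises two questions. How large is the advantage of substitution? Could a third treatment of time do better?

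The general results known to us answer neither. Berry–Esseen bounds for marginal distributions are classical in geostatistics (Lantuéjoul, 2002). For joint distributions, Stephenson et al. (2022) show that a number of random Fourier features of order $N^2\ln N$ suffices in total variation when there is a nugget effect. The bound of Zhilova (2026) over convex sets is sharp for general sums, and gives an error of order $N/\sqrt p$ here. For conditionally Gaussian vectors, Celli and Peccati (2025) obtain the rate $1/p$ in total variation, with constants depending on the dimension and the covariance, and Celli (2026) gives higher-order expansions. None of these results separates the number $S$ of sites from the number $T$ of instants.

We show that $S^{3/2}T$ waves are necessary, up to a constant, in a class of algorithms with an arbitrary bounded temporal modulation (Theorem 1). This assumes a nonsingular variogram spectrum and $S\ge100\cdot2^k$. Under a power-law condition on the variogram and for $\ln T\le\sqrt S$, substitution needs no more (Theorem 2), whereas the spectral algorithm needs $(ST)^{3/2}$ waves. The condition on the variogram cannot be dropped (Theorem 3). The main tool for Theorem 2 is a fourth-moment inequality for the substitution wave that holds uniformly in its spatial frequency.

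Section 2 defines the algorithms and relates their error to a fourth-order index. Section 3 gives the lower bound and Section 4 treats substitution. Sections 5 and 6 discuss the scope of the results. The longer proofs are in two appendices.

## 2 Theoretical background

### 2.1 The extended Gneiting class

Let $\mu$ be a probability measure on $(0,\infty)$ with Laplace transform $\varphi$, and let
$$\gamma(u)=\int_{\mathbb R}(1-\cos ux)\,\mathcal X(dx)$$
be a variogram with symmetric spectral measure $\mathcal X$. The target covariance is
$$C(\boldsymbol h,u)=\frac1{(1+\gamma(u))^{k/2}}\,\varphi\Big(\frac{|\boldsymbol h|^2}{1+\gamma(u)}\Big),\qquad(\boldsymbol h,u)\in\mathbb R^k\times\mathbb R .$$
The original Gneiting class is the case where $1+\gamma(u)$ is a Bernstein function of $u^2$. We assume throughout:

**(A)** The absolutely continuous part of $\mathcal X$ is not zero.

The grid is $\mathcal D\times\{1,\dots,T\}$, where $\mathcal D\subset\mathbb Z^k$ is a box with $S$ sites and $N=ST\ge2$. Other fixed meshes in space and time amount to rescaling $\mu$ and $\gamma$. The covariance matrix on the grid is $\Sigma$.

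We write $x\lesssim y$ when $x\le cy$, and $x\asymp y$ when both inequalities hold. For Hermitian matrices the order is the positive semi-definite one. Constants may depend on $k,\mu,\gamma$ and on the bound $\kappa$ introduced below. They never depend on the grid, on $p$, on $\lambda$ or on a summation index.

Let $R\sim\mu$ and $\tilde\Omega\sim\mathcal N(0,I_k)$ be independent, and put $\Omega=\sqrt{2R}\,\tilde\Omega$ and $\Lambda=|\tilde\Omega|^2/2$. Define
$$e_\omega=(e^{\mathrm i\langle\omega,\boldsymbol x\rangle})_{\boldsymbol x\in\mathcal D},\qquad K_\lambda=(e^{-\lambda\gamma(t-t')})_{1\le t,t'\le T}.$$
Lemma 1 of Allard et al. (2020) then reads
$$\Sigma=\mathbb E\,[e_\Omega e_\Omega^*\otimes K_\Lambda].\tag{1}$$

**Lemma 1.** *There is $c_0>0$ such that $\Sigma\succeq c_0I$ on every grid.*

*Proof.* By (A), $\mathcal X$ dominates a measure with a nonzero, even, bounded and integrable density $g$. The function $g*g$ is continuous and positive at $0$. Hence some convolution power $g^{*m}$ is bounded below on $[-\pi,\pi]$.

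The distribution with characteristic function $e^{-\lambda\gamma}$ dominates $e^{-\lambda\int g}\lambda^mg^{*m}/m!$ convolved with a probability measure. Modulo $2\pi$, it therefore dominates a multiple of Lebesgue measure. So $K_\lambda\succeq cI$, uniformly in $T$ and for $\lambda$ in a compact subset of $(0,\infty)$.

Choose $0<r_1<r_2$ with $\mu([r_1,r_2])>0$, and restrict (1) to the event $\{R\in[r_1,r_2],\ \Omega\in[2\pi,4\pi]^k\}$. There $\Lambda$ stays in a compact subset of $(0,\infty)$ and $\Omega$ has a density bounded below. Parseval's identity concludes. ∎

### 2.2 Wave algorithms

A *wave algorithm* returns
$$\tilde Z(\boldsymbol x,t)=\frac1{\sqrt p}\sum_{j=1}^p\operatorname{Re}\big(\xi_jV_j(\boldsymbol x,t)\big),\qquad V(\boldsymbol x,t)=e^{\mathrm i\langle\omega,\boldsymbol x\rangle}A(t),$$
where the $(\xi_j,V_j)$ are independent copies of $(\xi,V)$ and:

- the random frequency $\omega$ and the complex process $A$ have any joint distribution, subject to $|A(t)|\le\kappa$;
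- $\xi$ is independent of $V$ and rotation invariant in $\mathbb C$, with $\mathbb E|\xi|^2=2$ and $\mathbb E|\xi|^{2m}\le2^mm!$ for all $m$;
- $\tilde Z$ has covariance matrix $\Sigma$.

These distributions may depend on the grid and on $p$. The class allows constant amplitudes $|\xi|=\sqrt2$, and importance sampling with bounded weights.

Both algorithms of Allard et al. (2020) take $\omega=\Omega$ and the Box–Muller amplitude $\xi=\sqrt{-2\ln U}\,e^{\mathrm i\Phi}$, whose real and imaginary parts are independent standard Gaussian variables. They differ in $A$.

- *Spectral algorithm:* $A(t)=e^{\mathrm i\tau t}$, where $\tau$ has conditional characteristic function $e^{-\Lambda\gamma}$.
- *Substitution algorithm:* $A(t)=e^{\mathrm i\sqrt\Lambda\,W(t)}$, where $W$ is independent of $(R,\tilde\Omega)$ and has centered Gaussian increments with variogram $\gamma$.

The error $d$ of an algorithm is the total variation distance between the distribution of $\tilde Z$ on the grid and $\mathcal N(0,\Sigma)$.

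### 2.3 A fourth-order index

Put $v=\Sigma^{-1/2}V$, $Y=\operatorname{Re}(\xi v)$ and $B=\operatorname{Re}(vv^*)$. Given $v$, the covariance matrix of $Y$ is $B$, so $\mathbb EB=I$. By Lemma 1,
$$\operatorname{tr}B=|v|^2\le M:=\kappa^2N/c_0,\qquad\text{and in particular } M\ge N.$$
With primes denoting independent copies, define
$$\rho=\big(\mathbb E(\operatorname{tr}BB')^2\big)^{1/2}.$$
Since $0\le\operatorname{tr}BB'\le M^2$ and $\mathbb E\operatorname{tr}BB'=N$, we have
$$N\le\rho\le M\sqrt N\lesssim N^{3/2}.\tag{2}$$
The next lemma is a form of the bound of Welch (1974). Here and in its applications, $\|\cdot\|$ is the Frobenius norm.

**Lemma 2.** *Let $\Pi$ be the orthogonal projection onto a space of real matrices of dimension at most $r$. Then $\rho\ge\mathbb E\|\Pi B\|^2/\sqrt r$. If $B$ lies in that space almost surely, then $\rho\ge N^2/(2\sqrt r)$.*

*Proof.* The operator $\mathcal M:X\mapsto\mathbb E[\operatorname{tr}(BX)B]$ has Hilbert–Schmidt norm $\rho$. Thus $\mathbb E\|\Pi B\|^2=\operatorname{tr}(\Pi\mathcal M)\le\sqrt r\,\rho$. As $B$ has rank at most two, $\mathbb E\|B\|^2\ge\mathbb E(\operatorname{tr}B)^2/2\ge N^2/2$. ∎

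For any wave algorithm, the entries of $\operatorname{Re}(VV^*)$ depend only on $(\boldsymbol x-\boldsymbol x',t,t')$. Lemma 2 applies with $r=2^kST^2$ and gives
$$\rho\ge2^{-1-k/2}S^{3/2}T.\tag{3}$$
In particular, $\rho\ge5N$ when $S\ge S_0:=100\cdot2^k$. The following result, proved in Appendix A, converts bounds on $\rho$ into bounds on $d$.

**Proposition 1.** *Assume (A).*

1. *Every wave algorithm with Box–Muller amplitudes satisfies $d\lesssim(\rho+N\ln N)/p$.*
2. *If $S\ge S_0$, every wave algorithm satisfies $d\gtrsim\min(1,\rho/p)$.*

## 3 Lower bound and spectral approach

**Theorem 1.** *Assume (A) and $S\ge S_0$. For all $T$ and $p$, every wave algorithm satisfies*
$$d\gtrsim\min\Big(1,\frac{S^{3/2}T}{p}\Big).$$

*Proof.* Combine (3) with Proposition 1. ∎

For comparison, we record the error of the spectral algorithm. By (2), its index has the largest order possible in the class.

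**Proposition 2.** *Assume (A) and $S\ge S_0$. The spectral algorithm satisfies $d\asymp\min(1,(ST)^{3/2}/p)$.*

*Proof.* The entries of $\operatorname{Re}(VV^*)$ now depend only on $(\boldsymbol x-\boldsymbol x',t-t')$. Lemma 2 with $r=2^{k+1}N$, together with (2), gives $\rho\asymp N^{3/2}$. Apply Proposition 1. ∎

## 4 Substitution approach

### 4.1 Optimality

At integer lags, only the spectral measure modulo $2\pi$ matters. We use the following strengthening of (A).

**(H)** $\mathcal X$ has a density $\mathcal X'$, and for some $\alpha\in[0,2)$,
$$\chi(x):=\sum_{n\in\mathbb Z}\mathcal X'(x+2\pi n)\asymp|x|^{-1-\alpha},\qquad0<|x|\le\pi .$$

**Theorem 2.** *Assume (H), with $k$ and $\mu$ arbitrary. The substitution algorithm satisfies $\rho\asymp S^{3/2}T$ and*
$$d\lesssim\frac{ST(\sqrt S+\ln T)}{p}.$$
*If moreover $S\ge S_0$ and $\ln T\le\sqrt S$, then $d\asymp\min(1,S^{3/2}T/p)$. In this range, no wave algorithm improves on substitution by more than a constant factor.*

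The proof is in Appendix B. Its first part shows that, under (H),
$$\mathbb E\Big|\sum_tb_te^{\mathrm i\sqrt\lambda W(t)}\Big|^4\lesssim\Big(\mathbb E\Big|\sum_tb_te^{\mathrm i\sqrt\lambda W(t)}\Big|^2\Big)^2\tag{4}$$
for all $\lambda>0$ and all finitely supported complex sequences $b$. Uniformity as $\lambda\to0$ matters, because waves with small $\Lambda$ stay coherent for a very long time. The second part controls the combined effect of these slow waves, whatever $\mu$ is.

### 4.2 Illustrations

The power variogram $|u|^\alpha$, with $0<\alpha<2$, has $\mathcal X'(x)\propto|x|^{-1-\alpha}$. The logarithmic variogram $\ln(1+u^2/a^2)$ has $\mathcal X'(x)=e^{-a|x|}/|x|$. Both satisfy (H), as do their positive multiples. Within the original Gneiting class, (H) can be read from the growth of $\gamma$.

**Proposition 3.** *If $1+\gamma(u)$ is a Bernstein function of $u^2$ and $\gamma(u)\asymp u^\alpha$ for $u\ge1$, with $0<\alpha<2$, then (H) holds.*

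*Proof.* By the Lévy representation, $\mathcal X$ is a mixture of centered Gaussian distributions. So $\mathcal X'$ is positive, decreasing on $(0,\infty)$ and integrable at infinity. The terms with $n\ne0$ in $\chi$ thus have a bounded sum.

For $0<x\le1$, integrating over $[x/2,x]$ gives $x\mathcal X'(x)\lesssim\gamma(1/x)\lesssim x^{-\alpha}$. Conversely, let $0<\varepsilon<1$ and $u\ge1/\varepsilon$. Split the integral defining $\gamma(u)$ at $\varepsilon/u$ and $1/(\varepsilon u)$, and use this upper bound on the outer parts:
$$u^\alpha\lesssim(\varepsilon^{2-\alpha}+\varepsilon^\alpha)u^\alpha+\frac{\mathcal X'(\varepsilon/u)}{\varepsilon u}.$$
Fixing a small $\varepsilon$ gives $\mathcal X'(x)\gtrsim x^{-1-\alpha}$ near $0$. ∎

This covers $\gamma(u)=(1+a|u|^{\alpha_1})^\beta-1$ for $0<\alpha_1\le2$, $0<\beta\le1$ and $\alpha_1\beta<2$. Theorem 2 therefore applies to all the models simulated by Allard et al. (2020).

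### 4.3 A variogram for which the advantage almost vanishes

For $\gamma(u)=u^2$, the field $W$ is linear and the two algorithms coincide. Excluding quadratic terms, and requiring $C$ to have a spectral density, is not enough to recover Theorem 2.

**Theorem 3.** *Fix $k$, $\mu$ and a positive sequence $\eta(T)\to0$. There is an unbounded variogram in the original Gneiting class, with $\mathcal X$ absolutely continuous and $\gamma(u)=o(u^2)$ at infinity, with the following property. For infinitely many $T$ and all $p$, the substitution algorithm on the grid $\{1,\dots,T\}^{k+1}$ satisfies*
$$d\gtrsim\min\Big(1,\frac{\eta(T)\,(ST)^{3/2}}{p}\Big).$$

The proof is in Appendix B. The resulting covariance has a spectral density, by Theorem 2 of Allard et al. (2020).

## 5 Discussion

The exponents have a simple informal reading. A grid with $S$ sites resolves about $S$ spatial frequencies, and each receives about $p/S$ waves. The energy at one spatial frequency then has a relative variance of at least $S/p$, against $1/T$ for a Gaussian field. Pooling the $S$ frequencies reveals the excess once $ST/p$ exceeds $S^{-1/2}$. The spectral algorithm also concentrates each wave on one temporal frequency, which a second test can detect. Substitution spreads each wave over the temporal spectrum.

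For fixed $p$, direct evaluation of the waves has a cost proportional to $ST$. At a fixed small error in total variation, Theorem 1 shows that this cost is at least of order $S^{5/2}T^2$. On a $100\times100\times100$ grid, the scales $S^{3/2}T$ and $(ST)^{3/2}$ are $10^8$ and $10^9$. These figures are not numerical guarantees, since our constants depend on the model and the mesh and have not been tracked. Total variation also accounts for every possible test, and a given statistic may be well reproduced with far fewer waves.

Theorem 1 concerns independent, identically distributed waves. It does not apply to stratified frequencies or to circulant embedding (Wood and Chan, 1994).

## 6 Conclusions and Perspectives

Under (H), on boxes with $S\ge S_0$ and $\ln T\le\sqrt S$, substitution is optimal among wave algorithms up to a constant factor. A gain in the order of $p$ requires leaving that class, for instance by making the waves dependent.

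We do not know whether the term $\ln T$ in Theorem 2 is necessary. It enters only through a matrix Chernoff bound. Two other open questions are to characterize the variograms for which $\rho\asymp S^{3/2}T$, and to treat grids whose mesh tends to zero.

## Appendix A. Proof of Proposition 1

We use Lindeberg's replacement method with Gaussian smoothing, a standard device; see Zhilova (2026) for a recent use in total variation. Let $\mathcal N_s=\mathcal N(0,sI)$, let $\mathsf P$ be the distribution of $Y/\sqrt p$, and let $\mathsf Q=\mathcal N_{1/p}$. With $\|\cdot\|_1$ the total mass norm of a signed measure, $2d=\|\mathsf P^{*p}-\mathsf Q^{*p}\|_1$.

### A.1 Replacing one wave

**Lemma 3.** *If $ps\ge2M$, then*
$$\|(\mathsf P-\mathsf Q)*\mathcal N_s\|_1\le\frac{5\rho}{2(ps)^2}.$$
*If also $\rho\ge5N$, the left-hand side is at least $c_1\rho/(ps)^2$, where $c_1>0$ is an absolute constant.*

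*Proof.* Let $G,G'$ be independent standard Gaussian vectors, independent of $Y$. Let $f$ be the difference of the densities of $G+Y/\sqrt{ps}$ and $G+G'/\sqrt{ps}$ with respect to $\mathcal N_1$. We must estimate $\|f\|_1$, where norms of functions refer to $\mathcal N_1$.

By the generating function of the Hermite polynomials, the Hermite component $f_n$ of degree $n$ satisfies
$$\|f_n\|_2^2=\frac{\|\mathbb EY^{\otimes n}-\mathbb EG^{\otimes n}\|^2}{n!\,(ps)^n}.$$
It vanishes for odd $n$ and for $n\le2$.

We have $\|\mathbb EY^{\otimes2m}\|^2=\mathbb E\langle Y,Y'\rangle^{2m}$. By the moment condition on $\xi$, this is largest for Box–Muller amplitudes. In that case, given $(v,v')$, the product $\langle Y,Y'\rangle$ is distributed as $\sum_i\sigma_ig_ig_i'$, with independent standard Gaussian variables $g_i,g_i'$ and $\sum_i\sigma_i^2=\operatorname{tr}BB'$. Conditioning on the $g_i$ and using Minkowski's inequality gives, for $m\ge2$,
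$$\|\mathbb EY^{\otimes2m}\|^2\le((2m-1)!!)^2\,\mathbb E(\operatorname{tr}BB')^m\le(2m)!\,M^{2m-4}\rho^2.$$
In the same way, $\|\mathbb EG^{\otimes2m}\|^2\le(2m)!\,N^m\le(2m)!\,M^{2m-4}\rho^2$.

These bounds show that both densities are square integrable; the squared norm of the first is $\mathbb E\exp(\langle Y,Y'\rangle/ps)$. Summing over $m\ge2$ gives
$$\|f\|_2^2\le\tfrac{16}3\,\rho^2(ps)^{-4},$$
which proves the upper bound.

By Jensen's inequality, $\|\mathbb EY^{\otimes4}\|^2=\mathbb E\langle Y,Y'\rangle^4\ge\rho^2$. Also $\|\mathbb EG^{\otimes4}\|^2=3N(N+2)\le9N^2$. If $\rho\ge5N$, it follows that $\|f_4\|_2\ge2\rho/(5\sqrt{24}\,(ps)^2)$. Gaussian hypercontractivity gives $\|f_4\|_4\le9\|f_4\|_2$ (Janson, 1997). Hence
$$\|f_4\|_2^2=\langle f,f_4\rangle\le\|f\|_{4/3}\|f_4\|_4\le9\,\|f\|_1^{1/2}\|f\|_2^{1/2}\|f_4\|_2 .$$
So $\|f\|_1\ge\|f_4\|_2^2/(81\|f\|_2)$, which proves the lower bound. ∎

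### A.2 Upper bound

Since $M\lesssim N$, we may assume $p\ge48M\ln N$, and so $p\ge12M$. Put $n=\lfloor p/2\rfloor\ge p/3$.

The matrix Chernoff inequality (Tropp, 2012) states that, for independent positive semi-definite $N\times N$ matrices $B_j$ with mean $I$ and operator norm at most $M$, the inequality $\sum_{j\le n}B_j\succeq(n/2)I$ fails with probability at most $Ne^{-n/(8M)}$.

Given $v_1,\dots,v_n$, the sum of the first $n$ terms $Y_j/\sqrt p$ is Gaussian. Outside the exceptional event, its distribution has $\mathcal N_{1/6}$ as a convolution factor. Replace the other $p-n$ terms, one at a time, by variables with distribution $\mathsf Q$. By Lemma 3, each step costs at most $45\rho/p^2$ in total variation distance.

The new terms supply a factor $\mathcal N_{1/2}$. The first $n$ terms can then be replaced at no greater cost. Thus
$$d\le\frac{45\rho}p+Ne^{-p/(24M)}\le\frac{45\rho+48M}p .\qquad∎$$

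### A.3 Lower bound

We have
$$\mathsf P^{*p}-\mathsf Q^{*p}=p\,(\mathsf P-\mathsf Q)*\mathsf Q^{*(p-1)}+(\mathsf P-\mathsf Q)^{*2}*\sum_{i=0}^{p-2}(p-1-i)\,\mathsf P^{*i}*\mathsf Q^{*(p-2-i)}.$$
The last sum is a positive measure of mass at most $p^2/2$. Convolve the identity with $\mathcal N_{2s}$, where $s\ge\max(1,2M/p)$, and put $\delta=\rho/(ps^2)$. Since $\rho\ge5N$, Lemma 3 gives
$$2d\ge p\,\|(\mathsf P-\mathsf Q)*\mathcal N_{2s+1-1/p}\|_1-\frac{p^2}2\|(\mathsf P-\mathsf Q)*\mathcal N_s\|_1^2\ge\frac{c_1}9\delta-4\delta^2 .$$
Take the smallest admissible $s$ for which $\delta\le c_1/72$. Then
$$d\gtrsim\min\big(1,\ \rho/p,\ \rho p/M^2\big).\tag{5}$$
If $p\ge N$, then $\rho p/M^2\gtrsim1$ and the claim follows.

If $p<N$, shorten the sides of the grid one unit at a time, keeping at least $S_0$ sites. Each step divides the number of nodes by at most two, and the process can continue until fewer than $2S_0$ nodes remain. Some sub-grid therefore has $N'\asymp p$ nodes. The restricted algorithm is a wave algorithm, with index at least $5N'$. By (5), its error is bounded below by a positive constant. Restriction cannot increase the total variation distance, so $d\gtrsim1$. ∎

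## Appendix B. Proofs for the substitution approach

### B.1 Low-pass matrices

Extend vectors $b\in\mathbb C^T$ by zero to $\mathbb Z$, and put $\hat b(x)=\sum_tb_te^{\mathrm itx}$. Let $\Delta$ be the second difference on $\mathbb Z$. For $j\ge0$ and $\ell=2^j$, define a real symmetric $T\times T$ matrix $J_j$ by
$$b^*J_jb=\ell\,\big|(I-\ell^2\Delta)^{-1}b\big|^2=\frac1{2\pi}\int_{-\pi}^\pi|\hat b|^2h_j,\qquad h_j(x)=\frac{\ell}{(1+\ell^2|1-e^{\mathrm ix}|^2)^2}.$$
Note that $\int h_j\asymp1$. Let $j_0$ be the least integer with $2^{j_0}\ge T$, and put $L_j=2^{\min(j,j_0)}$ and $P_j=J_j/L_j$.

**Lemma 4.** *For $i\le j$, we have $P_j\lesssim P_i\lesssim I$. Moreover $\operatorname{tr}P_j^{1/3}\lesssim T/L_j$.*

*Proof.* For $i\le j\le j_0$, the inequalities $P_j\preceq P_i\preceq I$ follow from $2^{-j}h_j\le2^{-i}h_i\le1$. It remains to show that $J_j\lesssim J_i$ when $j_0\le i\le j$.

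Put $\ell=2^i\ge T$. On $|x|\ge1/\ell$, we have $h_j\lesssim h_i$. For $|x|\le1/\ell$, let $g(t)=\zeta(t/\ell)e^{\mathrm itx}$, where $\zeta$ is a fixed smooth compactly supported function equal to $1$ on $[0,1]$. Then
$$|\hat b(x)|^2=\Big|\sum_tb_tg(t)\Big|^2\le\big|(I-\ell^2\Delta)^{-1}b\big|^2\,\big|(I-\ell^2\Delta)g\big|^2\lesssim b^*J_ib .$$
Since $\int h_j\lesssim1$, the first assertion follows.

For the trace, eigenvalue monotonicity allows us to assume $j\le j_0$. Put $\ell=2^j\le2T$ and let $1\le m\le T-2$. Take $\beta$ supported on $\{2,\dots,T-1\}$ and in the span of the vectors $\sin(\pi m'(t-1)/(T-1))$, $m\le m'\le T-2$. Then $b=\Delta\beta$ is supported on $\{1,\dots,T\}$, and $|b|\ge(m/T)^2|\beta|$. Consequently
$$b^*P_jb\le\ell^{-4}|\beta|^2\le(T/m\ell)^4|b|^2 .$$
These vectors $b$ form a subspace of codimension $m+1$. The $(m+2)$-th largest eigenvalue of $P_j$ is therefore at most $\min(1,(T/m\ell)^4)$. Summing the cube roots gives the result. ∎

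### B.2 The moment inequality

The next lemma implies (4). Its proof reveals $W$ scale by scale, a martingale construction familiar from multiplicative chaos (Kahane, 1985; Lacoin et al., 2015).

**Lemma 5.** *Assume (H). There are measurable weights $q_j(\lambda)\ge0$ with $\sum_jq_j(\lambda)\lesssim1$ such that, for all $\lambda>0$ and $b\in\mathbb C^T$,*
$$\Big\|\sum_tb_te^{\mathrm i\sqrt\lambda W(t)}\Big\|_4^2\lesssim\sum_{j\ge0}q_j(\lambda)\,b^*J_jb\lesssim b^*K_\lambda b .$$

*Proof.* Let $I_j=[-2^{-j}\pi,2^{-j}\pi]$. Write $\chi=\sum_{j\ge0}\chi_j$, where by (H)
$$\chi_j:=\chi\,\frac{2^{j(1+\alpha)}1_{I_j}}{\sum_i2^{i(1+\alpha)}1_{I_i}}\asymp2^{j(1+\alpha)}1_{I_j}.$$
Put $m_j=\int\chi_j\asymp2^{j\alpha}$, $s_j=\sum_{i<j}m_i$ and $z_j=\lambda2^{j\alpha}$. Define
$$\nu_j=e^{-\lambda s_j}(1-e^{-\lambda m_j})\asymp e^{-\lambda s_j}\min(1,z_j),$$
and set $q_0=\nu_0$ and $q_j=(1+z_j)^2\nu_j$ for $j\ge1$. Since $\alpha<2$,
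$$\lambda\sum_{i\ge j}\int x^{2r}\chi_i(x)\,dx\lesssim z_j2^{-2rj},\qquad r=1,2.\tag{6}$$

*Step 1: the first inequality.* Let $W_{j,\sigma}(t)$, for $\sigma\in[0,1]$ and $t\in\mathbb Z$, be centered Gaussian processes, independent for different $j$, with covariance
$$\min(\sigma,\sigma')\int e^{\mathrm i(t-t')x}\chi_j(x)\,dx .$$
Put $F_n=\sum_tb_t\exp\big(\mathrm i\sqrt\lambda\sum_{j\le n}W_{j,1}(t)\big)$. The bounded variables $|F_n|$ depend only on increments, so they converge in distribution to the modulus of the sum in the statement. Also $\mathbb EF_n=e^{-\lambda s_{n+1}/2}\sum_tb_t\to0$, because $\alpha\ge0$. It suffices to bound $\|F_n-\mathbb EF_n\|_4$ uniformly in $n$.

Reveal the levels in the order $j=n,\dots,0$, with $\sigma$ running from $0$ to $1$ within each level. At stage $(j,\sigma)$, the conditional expectation of $F_n$ is $\theta\sum_tb_t\phi(t)$, where
$$\theta^2=e^{-\lambda(s_j+(1-\sigma)m_j)},\qquad\phi=e^{\mathrm i\Theta},\qquad\Theta=\sqrt\lambda\Big(W_{j,\sigma}+\sum_{j<i\le n}W_{i,1}\Big).$$
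By Itô's formula, the quadratic variation of this complex martingale grows at the rate $\lambda\theta^2\mathcal Q_{j,\sigma}$, with $\mathcal Q_{j,\sigma}=\int|\widehat{b\phi}|^2\chi_j$. The Burkholder–Davis–Gundy and Minkowski inequalities give
$$\|F_n-\mathbb EF_n\|_4^2\lesssim\sum_{j\le n}\int_0^1\lambda\theta^2\,\|\mathcal Q_{j,\sigma}\|_2\,d\sigma.\tag{7}$$

Put $\ell=2^j$, $\beta=(I-\ell^2\Delta)^{-1}b$ and $\nabla_\pm\phi(t)=\phi(t\pm1)-\phi(t)$. Summation by parts gives
$$\widehat{b\phi}(x)=\sum_t\beta_te^{\mathrm itx}\Big\{\big(1+\ell^2|1-e^{\mathrm ix}|^2\big)\phi(t)-\ell^2\Delta\phi(t)-\ell^2\sum_\pm(e^{\pm\mathrm ix}-1)\nabla_\pm\phi(t)\Big\}.$$
On $I_j$, we have $\ell|1-e^{\mathrm ix}|\le\pi$ and $\chi_j\lesssim m_j\ell$. Parseval's identity, applied to each term, yields
$$\mathcal Q_{j,\sigma}\lesssim m_j\ell\sum_t|\beta_t|^2\,\Xi(t)^2,\qquad\Xi=1+\ell|\nabla_+\phi|+\ell|\nabla_-\phi|+\ell^2|\Delta\phi| .$$
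Now $|\nabla_\pm\phi|\le|\nabla_\pm\Theta|$ and $|\Delta\phi|\le|\Delta\Theta|+|\nabla_+\Theta|^2+|\nabla_-\Theta|^2$. By (6), the Gaussian variables $\ell\nabla_\pm\Theta(t)$ and $\ell^2\Delta\Theta(t)$ have variance $\lesssim z_j$. Hence $\|\Xi(t)\|_4\lesssim1+z_j$. For $j=0$, we use instead $\Xi\le9$.

Minkowski's inequality now gives $\|\mathcal Q_{j,\sigma}\|_2\lesssim m_j(q_j/\nu_j)\,b^*J_jb$. Since $\int_0^1\lambda m_j\theta^2\,d\sigma=\nu_j$, the first inequality follows from (7).

*Step 2: a lower bound for $K_\lambda$.* Consider a Poisson process on $[0,\infty)\times\mathbb R$ whose intensity is $\lambda\chi_j(x)$ during the time interval $[j,j+1)$. Let $X$ be the sum of the second coordinates, which converges in $L^2$. Then $\mathbb Ee^{\mathrm iuX}=e^{-\lambda\gamma(u)}$ for $u\in\mathbb Z$, so $b^*K_\lambda b=\mathbb E|\hat b(X)|^2$.

The first point arrives during $[j,j+1)$ with probability $\nu_j$. Given its arrival time, $X$ is distributed as $X_0+X_1-X_2$, with three independent terms. Here $X_0$ has density $\chi_j/m_j$. The variables $X_1,X_2$ are centered and identically distributed, each carrying half the remaining intensity. By (6), their variance is $\lesssim z_j4^{-j}$.

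By Chebyshev's inequality, $X_1$ falls with probability at least $3/4$ in a union of $O(\sqrt{1+z_j})$ disjoint intervals of length $2^{-j-1}\pi$. By Cauchy–Schwarz, $X_1$ and $X_2$ fall in the same interval with probability $\gtrsim(1+z_j)^{-1/2}$. So the conditional density of $X$ is $\gtrsim2^j(1+z_j)^{-1/2}$ on $I_{j+1}$. For $j=0$, the density of $X_0$ is bounded below on the whole circle, and so is that of $X$ modulo $2\pi$.

Put $g_0=1$ and $g_j=2^j1_{I_{j+1}}$ for $j\ge1$. We have shown that the distribution of $X$ modulo $2\pi$ has a density at least a constant times
$$f_\lambda=\nu_0g_0+\sum_{j\ge1}(1+z_j)^{-1/2}\nu_jg_j .$$

*Step 3: comparison.* We prove that $\sum_jq_jh_j\lesssim f_\lambda$. This gives the second inequality and, after integration, $\sum_jq_j\lesssim1$.

First, $h_j\lesssim\sum_{i\le j}8^{i-j}g_i$, as is seen by taking the largest $i\le j$ with $g_i(x)>0$. Choose $c>0$ such that $\lambda m_{j-1}\ge2cz_j$ for all $j\ge1$. For $j>i$,
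$$q_j\lesssim(1+z_j)^2e^{-2cz_j}e^{-\lambda s_i}\min(1,z_j)\lesssim2^{\alpha(j-i)}q_i .$$
As $2^\alpha<8$, it follows that $\sum_jq_jh_j\lesssim\sum_iq_ig_i$.

Fix $z_*\ge4$ with $e^{-cz_*}\le1/4$. Each term $q_ig_i$ with $i=0$ or $z_i\le z_*$ is at most a constant times the corresponding term of $f_\lambda$. If other indices exist, let $i_*+1\ge1$ be the first of them. Then $z_{i_*}\ge1$, so $\nu_{i_*}\asymp e^{-\lambda s_{i_*}}$. For $i>i_*$,
$$\lambda(s_i-s_{i_*})\ge cz_i+c(i-i_*)z_*,\qquad g_i\le2^{i-i_*}g_{i_*}.$$
Thus $q_ig_i\lesssim2^{i_*-i}\nu_{i_*}g_{i_*}$. The sum of these terms is $\lesssim f_\lambda$, because $i_*$ is one of the indices already treated. ∎

### B.3 Proof of Theorem 2

By (3), Proposition 1 and Theorem 1, it suffices to prove $\rho^2\lesssim S^3T^2$. Write $e=e_\Omega$ and $q_j=q_j(\Lambda)$, and put
$$X_j=ee^*\otimes J_j,\qquad\Gamma_j=\mathbb E[q_jee^*].$$
By (1) and Lemmas 1 and 5,
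$$I+\sum_j\Gamma_j\otimes J_j\lesssim\Sigma.\tag{8}$$

*Step 1: removing the temporal randomness.* We have $\operatorname{tr}BB'=\frac12(|v^*v'|^2+|\bar v^*v'|^2)$, and $\bar v$ is distributed as $v$. Hence $\rho^2\le\mathbb E|v^*v'|^4$.

Condition on $(R,\tilde\Omega,R',\tilde\Omega')$. Then $v^*v'=A^*DA'$, where $D=(e^*\otimes I)\Sigma^{-1}(e'\otimes I)$. Put $\tilde K=\sum_jq_jJ_j$ and $\tilde K'=\sum_iq_i'J_i$. Lemma 5 applied to $A$ gives
$$\mathbb E|A^*DA'|^4\lesssim\mathbb E\big(A'^*D^*\tilde KDA'\big)^2 .$$
Write $D^*\tilde KD$ as a sum of matrices $bb^*$. Minkowski's inequality and Lemma 5 applied to $A'$ bound the right-hand side by a constant times $(\operatorname{tr}D^*\tilde KD\tilde K')^2$. This trace equals $\sum_{i,j}q_jq_i'x_{ji}$, where
$$x_{ji}=\operatorname{tr}(\Sigma^{-1}X_j\Sigma^{-1}X_i')\ge0 .$$
Cauchy–Schwarz and the symmetry between the two copies now give
$$\rho^2\lesssim\mathbb E\sum_{i\le j}q_jq_i'\,x_{ji}^2 .$$

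Let $y_j=\operatorname{tr}(\Sigma^{-1}X_j)$. For $i\le j$, Lemmas 1 and 4 give $\Sigma^{-1/2}X_i'\Sigma^{-1/2}\lesssim SL_jI$, so $x_{ji}\lesssim SL_jy_j$. By (8), the expectation of $\sum_iq_i'x_{ji}$ over the primed variables is $\lesssim y_j$. Using each bound on one factor $x_{ji}$, we obtain
$$\rho^2\lesssim S\sum_jL_j\,\mathbb E[q_jy_j^2].\tag{9}$$

*Step 2: summing over the scales.* We use a trace potential, in the spirit of Batson et al. (2012). Put $H_j=\sum_{i\le j}L_i\Gamma_i$ and $H_{-1}=0$. By (8) and Lemma 4, $I+H_j\otimes P_j\lesssim\Sigma$. If $\theta_1,\dots,\theta_T$ are the eigenvalues of $P_j$, it follows that
$$y_j\lesssim L_j\sum_m\theta_m\,e^*(I+\theta_mH_j)^{-1}e .$$
The $\theta_m$ are bounded, so $\theta_m/(1+\theta_mx)\lesssim\theta_m^{1/3}(1+x)^{-2/3}$ for $x\ge0$. Lemma 4 gives $y_j\lesssim T\,e^*(I+H_j)^{-2/3}e$. Since $|e|^2=S$,
$$y_j^2\lesssim ST^2\,e^*(I+H_j)^{-4/3}e .$$
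Substituting in (9),
$$\rho^2\lesssim S^2T^2\sum_j\operatorname{tr}\big[(I+H_j)^{-4/3}(H_j-H_{j-1})\big].$$
The map $H\mapsto\operatorname{tr}(I+H)^{-1/3}$ is convex on positive semi-definite matrices. The $j$-th trace is therefore at most
$$3\operatorname{tr}(I+H_{j-1})^{-1/3}-3\operatorname{tr}(I+H_j)^{-1/3}.$$
The sum telescopes and is at most $3S$. Hence $\rho^2\lesssim S^3T^2$. ∎

### B.4 Proof of Theorem 3

*Step 1: a bounded variogram plus a quadratic term.* Let $\gamma^+(u)=\gamma_0(u)+bu^2$, where $b>0$ and $\gamma_0$ is bounded and satisfies (A). The proof of Lemma 1 is unaffected by the quadratic term. We claim that substitution with $\gamma^+$ has $\rho\gtrsim N^{3/2}$ on every grid, with a constant depending on $\gamma^+$.

Write $W(t)=W_0(t)+\zeta t$, where $W_0$ is stationary Gaussian with variance $\sigma^2$ and $\zeta\sim\mathcal N(0,2b)$ is independent of it. Put $\tau=\sqrt\Lambda\,\zeta$ and
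$$w=\Sigma^{-1/2}\big(e^{\mathrm i\langle\Omega,\boldsymbol x\rangle+\mathrm i\tau t}\big)_{\boldsymbol x,t}.$$
Given $(R,\tilde\Omega,\zeta)$, the expectation of $v$ is $e^{-\Lambda\sigma^2/2}w$.

As in Proposition 2, the matrices $\operatorname{Re}(ww^*)$ span a space of dimension at most $2^{k+1}N$. Let $\Pi$ be the projection onto it. Testing $B$ against $\operatorname{Re}(ww^*)$ gives $\|\Pi B\|\ge|w^*v|^2/(2|w|^2)$. By the conditional Jensen inequality,
$$\mathbb E\|\Pi B\|^2\ge\tfrac14\,\mathbb E\big[e^{-2\Lambda\sigma^2}|w|^4\big].$$

Restrict this expectation to $R\in[r_1,r_2]$ and $(\Omega,\tau)\in[2\pi,4\pi]^{k+1}$. There $\Lambda$ is bounded and $(\Omega,\tau)$ has a density bounded below. The average of $|w|^2$ over the cube is $\operatorname{tr}\Sigma^{-1}$, which is at least $N$ because $\operatorname{tr}\Sigma=N$. Hence $\mathbb E\|\Pi B\|^2\gtrsim N^2$, and Lemma 2 proves the claim.

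*Step 2: the construction.* We take
$$\gamma(u)=\sum_{i\ge0}2^{-i}\ell_i^2\big(1-e^{-u^2/\ell_i^2}\big),$$
where $1=\ell_0<\ell_1<\cdots$ and $\ell_i\ge2^i$. For any such sequence, $1+\gamma(u)$ is a Bernstein function of $u^2$, and $\gamma$ is unbounded. Its spectral measure is a mixture of Gaussian distributions, and $\gamma(u)=o(u^2)$ by dominated convergence.

Suppose that $\ell_0,\dots,\ell_n$ have been chosen. Let $\gamma_n^+$ be the sum of the terms with $i\le n$, plus $2^{-n}u^2$. By Step 1, its index is at least $c_nN^{3/2}$ on every grid, for some $c_n>0$. Choose $T_n\ge n$ with $T_n^k\ge S_0$ and $\eta(T_n)\le c_n/2$.

Whatever the later choices, $|\gamma(u)-\gamma_n^+(u)|\le u^4/\ell_{n+1}^2$. On the fixed grid $\{1,\dots,T_n\}^{k+1}$, the quantity $\rho^2$ is a polynomial in the entries of $\Sigma^{-1}$ and the fourth moments of $V$. It therefore depends continuously on the values of the variogram at $1,\dots,T_n-1$. Taking $\ell_{n+1}$ large enough ensures that the index of $\gamma$ on this grid satisfies
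$$\rho\ge\tfrac12c_nN^{3/2}\ge\eta(T_n)N^{3/2}.$$
Proposition 1, applied to the resulting variogram $\gamma$, completes the proof. ∎
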